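# When Do Opinions Settle in the Spiral of Silence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the memory-based Spiral of Silence models (SOM⁺) of Aranda, Díaz, Gaona and Valencia, an agent who feels outnumbered stops speaking, while its last public opinion continues to influence others. These models can fail to reach consensus. In the known examples of this failure with positive self-influence, some agents fall silent forever and all opinions converge. We ask whether this is always so.

Assume that all self-influences and tolerance radii are positive. We prove that opinions converge on *every* directed graph and from *every* initial state if the radii are linearly independent over the field generated by the influence weights. This covers almost all radii. If the graph is also strongly connected, then either at least two agents fall silent forever, or silence ends altogether and the agents reach consensus. The same conclusions hold for all positive radii when mutual ties connect the graph. Without such hypotheses the answer is no. We construct twelve agents, with common radius $0.1$ and majority threshold $0.5$, who all speak infinitely often and whose opinions never converge. Memory is also needed: a memoryless model can oscillate for an open set of radii.

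## 1 Introduction

People in a social network revise their opinions in light of what their contacts say. The DeGroot framework [7] describes this process as repeated averaging on a weighted directed graph. Its basic theorem states that the agents converge to *consensus* when the graph is strongly connected and aperiodic.

What people say need not be what they think. According to the *Spiral of Silence* theory [14], those who feel outnumbered tend to keep quiet. Aranda, Díaz, Gaona and Valencia [1] built this behavior into the DeGroot framework. In their models an agent speaks only if enough of its contacts lie within its *tolerance radius*. In the *memoryless* models, SOM⁻, silent agents are ignored. In the *memory-based* models, SOM⁺, they are represented by the last opinion they expressed.

A main finding of [1] is that memory can prevent consensus even on a clique. In that counterexample the agents become perpetually silent, and their opinions converge to different values. This leaves a more basic question:

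> *Do the opinions of an SOM⁺ model always settle? In particular, is perpetual silence the only obstacle to consensus on a strongly connected graph?*

The difficulty is that silences may be finite but arbitrarily long. Standard theorems on averaging with outdated information assume bounded delays [3, 11], and giving everyone infinitely many turns is known to be insufficient in related models [2, 15]. In SOM⁺ the opinions themselves determine the delays, so we cannot assume a bound.

We show that the answer involves the arithmetic of the tolerance radii. Call the radii *independent* if they are linearly independent over the field generated by the influence weights.

*Contributions.* For models with positive self-influences and positive radii, we prove the following.

1. On a strongly connected graph with independent radii, there is a number $m_0$ such that every SOM⁺ run that completes $m_0$ *rounds* reaches consensus. A round is a period in which everyone speaks at least once, and its length is unrestricted. The same holds for arbitrary radii if mutual ties connect the graph (Th. 1).
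2. Under the same hypotheses, either silence ends or at least two agents are perpetually silent. In the second case, the *hidden consensus* observed in [1] requires the matrix of neighbor weights to be singular (Cor. 1).
3. On every directed graph, all SOM⁺ runs converge unless the radii lie in an explicit countable union of hyperplanes. This exceptional set does not depend on the initial opinions or the majority thresholds (Th. 2).
4. The exceptional set cannot be removed. With the radius and threshold used in the large-scale simulations of [1], a strongly connected twelve-agent model oscillates forever from a suitable initial state, although nobody is perpetually silent (Th. 3).
5. Convergence for almost all radii fails in SOM⁻ (Prop. 1).

Thus the memory that hinders consensus also makes opinions settle, for almost all radii.

Section 2 recalls the models. Section 3 presents the convergence results, and Section 4 the oscillating examples. Section 5 concludes and discusses related work. Complete proofs are in the Appendix.

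## 2 Opinion Models

We recall the models of [1], writing $x$ and $p$ for the private and public opinions denoted there by $\mathbf B$ and $\mathtt{pub}\mathbf B$.

### 2.1 The Influence Graph

**Definition 1 (Influence Graph).** An *influence graph* $G$ consists of agents $A=\{1,\dots,n\}$ and weights $I_{ji}\ge0$ with $\sum_j I_{ji}=1$ for each $i$. The weight $I_{ji}$ is the influence of $j$ on $i$. The *neighbors* of $i$ are $N_i=\{j\ne i: I_{ji}>0\}$.

We say that $i$ *listens to* its neighbors, and paths follow the direction of listening. Each agent has a tolerance radius $\tau_i\le 1$ and a majority threshold $\mathcal M_i\in[0,1]$. **Throughout, we assume $a_i:=I_{ii}>0$ and $\tau_i>0$ for all $i$.** Without self-influence, two agents can exchange opinions forever while speaking at every step [1].

The *neighbor matrix* $P$ has entries $P_{ij}=I_{ji}/(1-a_i)$ for $j\in N_i$, and $P_{ij}=0$ otherwise. Two agents have a *mutual tie* if each listens to the other. The graph is *mutually connected* if these ties form a connected undirected graph on $A$. The two weights of a tie may differ, and there may be additional one-way edges.

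**Definition 2 (Independent Radii).** Let $\mathbb F$ be the subfield of $\mathbb R$ generated by the weights. The radii are *independent* if $\tau_1,\dots,\tau_n$ are linearly independent over $\mathbb F$.

Since $\mathbb F$ is countable, the dependent vectors lie in countably many hyperplanes, a set of measure zero. For rational weights, positive rational multiples of $\sqrt2,\sqrt3,\sqrt5,\dots$ are independent.

### 2.2 Spiral of Silence Models

A *state* is a pair $z=(x,p)\in[0,1]^{2n}$. Let $m_i=\lceil \mathcal M_i|N_i|\rceil$. The *isolation* $d_i(z)$ of agent $i$ is the $m_i$-th smallest of the distances $|x_i-p_j|$, $j\in N_i$, with $d_i(z)=0$ if $m_i=0$. Thus $d_i(z)\le\tau_i$ exactly when at least a fraction $\mathcal M_i$ of the neighbors have public opinions within the radius of $i$.

**Definition 3 (SOM⁺).** A *run* is a sequence of states $z^t=(x^t,p^t)$ in which agent $i$ *speaks* at time $t+1$ iff $d_i(z^t)\le\tau_i$, and

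$$
x_i^{t+1}=a_ix_i^t+\sum_{j\in N_i}I_{ji}\,p_j^t,\qquad
p_i^{t+1}=\begin{cases}x_i^{t+1}&\text{if $i$ speaks at time }t+1,\\ p_i^t&\text{otherwise.}\end{cases}
\tag{1}
$$

In [1], runs start with $p^0=x^0$. Our positive results allow any initial state, and our SOM⁺ counterexample has $p^0=x^0$.

A run reaches *consensus* if all $x_i^t$ tend to one value. An agent is *perpetually silent* if it speaks only finitely often.

In SOM⁻ there are no public opinions, and the initial set of speakers is part of the model. If $N_i^t$ is the set of neighbors of $i$ who speak at time $t$, then

$$x_i^{t+1}=x_i^t+\sum_{j\in N_i^t}I_{ji}(x_j^t-x_i^t).$$

Agent $i$ speaks at time $t+1$ iff at least $\mathcal M_i|N_i^t|$ agents $j\in N_i^t$ satisfy $|x_i^t-x_j^t|\le\tau_i$. We use SOM⁻ only in Section 4.2.

## 3 Results on Convergence

In Sections 3.1 and 3.2, $G$ is strongly connected and $n\ge2$. We use the maximum norm and its operator norm.

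### 3.1 SOM⁺ Properties

When the set of speakers is $W$, Eq. 1 multiplies the state by a stochastic matrix $U_W$. Hence the *span* $R_t=\max z^t-\min z^t$ never increases.

A *block* is a finite sequence of consecutive steps. A *$W$-round* is a nonempty block in which the agents who speak at least once are exactly those of $W$. A *$(W,r)$-block* is a concatenation of $r$ such rounds. A *round* is an $A$-round.

For $W\subsetneq A$, define $\Pi_W(x,p)=(x^*,p^*)$ by

$$
p^*=p\ \text{ outside }W,\qquad p^*=Pp^*\ \text{ on }W,\qquad x^*=Pp^* .
$$

This is well defined because, by strong connectivity, the restriction of $P$ to $W$ has spectral radius less than one. The matrix $\Pi_W$ is stochastic and has entries in $\mathbb F$. It satisfies $U_S\Pi_W=\Pi_W$ for $S\subseteq W$.

An *exit* of $i\in W$ is an agent outside $W$ that is reached from $i$ by a path whose other vertices lie in $W$. The value $p_i^*$ is a convex combination, with positive weights, of the public opinions of all exits of $i$.

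**Lemma 1 (Contraction under Silence).** There are $C>0$ and $\theta\in(0,1)$, depending only on $G$, such that for all $W\subsetneq A$ the matrix of any $(W,r)$-block is within $C\theta^r$ of $\Pi_W$.

To handle unbounded silences, we treat an arbitrarily long block as a single move.

**Definition 4 (Limit Run).** A *move* is either a *step* $U_W$ with $W\subseteq A$, or a *lull* $\Pi_W$ with $W\subsetneq A$. A *limit run* is an infinite sequence of states $z_k$ and moves $L_k$, with sets $W_k$, such that:

1. $z_{k+1}=L_kz_k$.
2. Every agent belongs to infinitely many $W_k$.
3. For all $q,r\ge1$ and $\varepsilon>0$, there are a run and times $t_0<\dots<t_q$ with $\|z^{t_k}-z_k\|\le\varepsilon$ for $k\le q$. For $k<q$, the block from $t_k$ to $t_{k+1}$ is one step with speakers $W_k$ if $L_k$ is a step, and a $(W_k,r)$-block if $L_k$ is a lull.

We call the run in (3) an *$(\varepsilon,r)$-shadow*. Agent $i$ is *borderline* at $k$ if $d_i(z_k)=\tau_i$.

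We also let the agents carry opinions on additional, imaginary topics. These are averaged and published along with the true opinions, but do not affect who speaks.

**Definition 5 (Labels and Colors).** A *labeling* of a run or limit run assigns a vector in $\mathbb R^\nu$ to each of the $2n$ entries of each state. The first coordinate of a label is the entry itself, and the labels evolve by the same matrices as the states. The *hull* of a labeled state is the convex hull of its labels. A limit run *has $K$ colors* if it has a labeling whose hull is the same polytope, with $K$ vertices, at every index. These vertices are the *colors*.

Hulls can only shrink along a labeling, and $K\le 2n$. We compare hulls in the Hausdorff distance.

**Lemma 2 (Compactness).** Let $\Delta\subset\mathbb R^\nu$ be compact. Suppose that for every $m$ there is a labeled segment of a run, consisting of $m$ rounds, whose hulls are all within $1/m$ of $\Delta$. Then some labeled limit run has hull $\Delta$ at every index.

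### 3.2 Consensus without Perpetual Silence

The proof has three parts. (a) If disagreement survives arbitrarily many rounds, Lem. 2 gives a limit run with two colors. (b) Each color must keep spreading, and it needs its own borderline agent to do so. (c) If the radii are independent, each borderline agent supplies a dimension for a new labeling. A polytope has more vertices than dimensions, so the number of colors can be increased indefinitely, which is impossible.

**Lemma 3 (Colors Need Borderline Agents).** In a limit run with $K\ge2$ colors, at least $K$ agents are borderline infinitely often.

**Lemma 4 (Borderline Agents Create Colors).** Suppose that the radii are independent and that, in some limit run, at least $K$ agents are borderline infinitely often. Then some limit run has at least $K+1$ colors.

For mutually connected graphs there is a direct obstruction.

**Lemma 5 (Mutual Ties).** If $G$ is mutually connected, no limit run has two or more colors.

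**Theorem 1 (Finitely Many Rounds Suffice).** Let $G$ be strongly connected. Suppose that the radii are independent or that $G$ is mutually connected. There is $m_0$, not depending on the initial state, such that every SOM⁺ run that has completed $m_0$ rounds by time $t$ satisfies $R_t\le\min_i\tau_i$. After that time all agents always speak, and the run reaches consensus.

**Corollary 1 (Two Possible Outcomes).** Under the hypotheses of Th. 1, every run satisfies exactly one of the following.

1. From some time on all agents always speak, and the run reaches consensus.
2. At least two agents are perpetually silent with different last public opinions. The state converges to $\Pi_Wz^t$, where $W$ is the set of agents who speak infinitely often and $t$ is any sufficiently late time.

In the second case consensus is possible only if $\det P=0$. Hence, if $\det P\neq0$, a run reaches consensus iff no agent is perpetually silent.

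### 3.3 Convergence on Arbitrary Graphs

A *closed component* is a strongly connected component whose members listen only to one another.

**Theorem 2 (Opinions Settle).** Let $G$ be any influence graph with positive self-influences. Suppose that each closed component is mutually connected or has independent radii. Then all private and public opinions converge in every SOM⁺ run. In particular, for all radii outside a countable union of hyperplanes determined by $G$, they converge for all majority thresholds and all initial states.

## 4 Oscillation in the Spiral of Silence

### 4.1 Endless Debate in SOM⁺ Models

Arrange four *cells* in a ring, indexed by $k\in\mathbb Z/4$. Cell $k$ consists of two *twins* $v_k,v_k'$ and a *partner* $w_k$. The influences on these agents are as follows.

| Agent | Self | Each of $v_{k-1},v'_{k-1}$ | Within the cell |
|---|---|---|---|
| $v_k$ and $v_k'$ | $1/3$ | $7/24$ | $1/12$ from $w_k$ |
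| $w_k$ | $1/6$ | $1/12$ | $2/3$ from $v_k$ |

This graph is strongly connected, and every agent has three neighbors.

**Theorem 3 (Endless Debate).** On this graph let $\tau_i=0.1$ and $\mathcal M_i=0.5$ for all $i$. There is an SOM⁺ run with $p^0=x^0$ in which every agent speaks infinitely often, and every private and public opinion has both $0.1$ and $0.9$ as accumulation points.

Two opposite cells speak and move toward opposite extremes, while the other two are silent. The isolation of the silent twins approaches a value just below their radius, so it takes them a long time to speak. When they do, they silence the other two cells and the roles are exchanged. Each stage lasts six steps longer than the previous one, and the total loss of amplitude stays small.

By Th. 2, an arbitrarily small change to independent radii makes this network converge from every initial state.

### 4.2 Robust Oscillation in SOM⁻ Models

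Without memory, perturbing the radii need not help. Consider five agents with the following influences.

- Agents 1 and 2 each give weight $1/2$ to themselves and $1/2$ to agent 5.
- Agent 3 gives weights $0.05,\,0.8,\,0.15$ to agents $3,1,4$.
- Agent 4 gives weights $0.05,\,0.8,\,0.15$ to agents $4,2,3$.
- Agent 5 gives weight $1/4$ to each of the agents $1,2,3,5$.

This graph is strongly connected. Let $x^0=(0,1,0,1,\frac12)$, let only agent 5 be initially silent, and let all thresholds be $0.5$.

**Proposition 1.** For all radii in $(0.04,0.12)^5$, the opinion of agent 3 in this SOM⁻ model does not converge.

## 5 Conclusions and Related Work

With positive self-influences and almost any tolerance radii, the opinions of an SOM⁺ model converge. On strongly connected graphs, perpetual silence is then the only obstacle to consensus. Endless debate is possible, but it requires both an exact linear relation among the radii and a closed component that is not connected by mutual ties.

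*Future Work.* The number $m_0$ comes from a compactness argument, and we have no explicit bound for it. The initial state in Th. 3 is finely tuned. We do not know whether equal radii allow oscillation from a set of initial states of positive measure, or whether generic weights exclude it.

*Related Work.* The models are due to Aranda et al. [1], who proved consensus for SOM⁻ cliques with at least three agents and gave examples of dissensus and hidden consensus for SOM⁺. We know of no earlier general convergence theorem for SOM⁺.

The closest general result is Chazelle's theorem on diffusive influence systems [6]. For a given initial state, the orbit is almost surely attracted to a limit cycle after a random shift of the switching thresholds. For directed systems, that theorem assumes a timeout that prevents edges from returning after unboundedly long absences. Such returns are the central difficulty here, and Th. 3 shows that they occur. For SOM⁺, Th. 2 needs no timeout, covers all initial states at once, gives a limit point, and describes the exceptional set explicitly. Results on generic piecewise contractions [9] do not apply directly, since the matrices $U_W$ have eigenvalue one.

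Lem. 1 adapts the weighted maximum norm argument of Chazan and Miranker [5]. Asynchronous averaging with bounded delays is treated in [3, 11]. The theorems of Lorenz [10] and Moreau [13] allow unbounded gaps when interactions are reciprocal at each step and every variable keeps some weight on its own past value. Both conditions fail for $U_W$, even on undirected graphs, because speaking overwrites the public opinion.

For gossip models, Aranda et al. [2] and Paz et al. [15] give fair runs without consensus and prove consensus under bounded fairness. Their counterexamples use an external scheduler, whereas the growing silences of Th. 3 are produced by the model's own rule. The slowing oscillation resembles the heteroclinic cycle of May and Leonard [12].

Two ideas in our proofs have classical ancestors. Colors are akin to the asymptotically separated classes of a nonhomogeneous Markov chain [4]. Applying a map that is linear only over a subfield is the device in the familiar proof of Dehn's theorem on tiling rectangles by squares [8].

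## A Appendix

### Proof of Lemma 1

Fix $W\subsetneq A$. Let $h$ solve $h_i=1+\sum_{j\in W}P_{ij}h_j$ for all $i\in A$, so that $h_i\ge1$. Choose $\theta\in(0,1)$ with $h_i-(1-a_i)\le\theta h_i$ for all $i$ and all $W$.

Let $\|z\|\le1$ and $e=z-\Pi_Wz$. Steps with speakers in $W$ fix $\Pi_Wz$, so it suffices to follow $e$. Its public entries vanish outside $W$, and these steps preserve that property.

Say that $e$ has *size at most* $s$ if both entries of each agent $i$ have absolute value at most $sh_i$. Initially the size is at most $2$. If the size is at most $s$, then after one step the private entry of $i$ has absolute value at most

$$s\big(a_ih_i+(1-a_i)(h_i-1)\big)\le\theta sh_i .$$

So the size remains at most $s$, and every refreshed public entry satisfies the improved bound. A $W$-round therefore reduces the bound from $s$ to $\theta s$. Take $C=2\max_{W,i}h_i$. ∎

### Proof of Lemma 2

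Call a sequence of blocks *regular* if each can be cut into the same number of pieces so that, in each position, one of the following holds:

- the pieces are single steps with the same speakers;
- the pieces are $(W',r)$-blocks for a fixed $W'\subsetneq A$, with $r\to\infty$ along the sequence.

We claim that every sequence of blocks whose speakers lie in a fixed $W\subsetneq A$ has a regular subsequence. We use induction on $|W|$.

If the sequence contains $(W,r)$-blocks with $r$ unbounded, one piece suffices. Otherwise, cut each block greedily into shortest $W$-rounds and a remainder. The number of rounds is bounded, hence constant on a subsequence. If $W=\emptyset$, the rounds are single steps and the remainder is empty. If $W\ne\emptyset$, the remainder omits some agent of $W$, and so does each round with its last step removed. Pass to a subsequence on which these omitted agents and last steps are fixed, and apply the induction hypothesis finitely many times. This proves the claim.

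Now cut the given segments greedily into shortest rounds. Each is a block that omits some agent, followed by one step. For $l=1,2,\dots$, the claim lets us pass to successive subsequences on which the $l$-th rounds are regular. The labels are bounded, so we may also make the labeled states converge at all cut points. Take a diagonal subsequence, and replace each position of the second kind by the lull $\Pi_{W'}$.

By Lem. 1, the limiting labeled states evolve by the resulting moves. The sets of the moves obtained from any one round cover $A$. The original segments provide the shadows. Finally, the hull depends continuously on the labels, so every limiting hull is $\Delta$. ∎

### Basic Facts about Colors

The isolation $d_i$ is $2$-Lipschitz, depends only on $x_i$ and $(p_j)_{j\in N_i}$, and vanishes when these values coincide. In any limit run the following hold.

**(F1)** If $L_k$ is a step and $d_i(z_k)<\tau_i$, then $i\in W_k$.

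**(F2)** If $L_k$ is a lull, then $d_i(z_{k+1})\le\tau_i$ for $i\in W_k$, and $d_i(z_{k+1})\ge\tau_i$ for $i\notin W_k$.

Fact (F1) follows by taking a shadow with small $\varepsilon$. For (F2), consider the last of the $r$ $W_k$-rounds that represent the lull in a shadow. By Lem. 1, all its states are within $\varepsilon+C\theta^{r-1}$ of $z_{k+1}$. Each agent of $W_k$ speaks there, and no other agent does. Let $\varepsilon\to0$ and $r\to\infty$.

Now fix a labeling with constant hull. For a color $c$, let $X_c(k)$ be the set of agents whose private label at $k$ is $c$, and $Y_c(k)$ the set whose public label is $c$. A convex combination with positive weights equals a vertex of the hull only if all its terms do. This gives two further facts.

**(F3)** If $L_k$ is a step, then $i\in X_c(k+1)$ iff $i\in X_c(k)$ and $N_i\subseteq Y_c(k)$.

**(F4)** If $L_k$ is a lull, then $i\in X_c(k+1)$ iff $N_i\subseteq Y_c(k+1)$. For $i\in W_k$, this holds iff all exits of $i$ lie in $Y_c(k)$.

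Equal labels imply equal opinions, and $\tau_i>0$. So (F1)–(F4) show that every member of $X_c(k+1)$ belongs to $W_k$. The private and public labels of a member of $W_k$ agree after the move. Therefore

$$
X_c(k+1)\subseteq W_k,\qquad Y_c(k+1)=X_c(k+1)\cup\big(Y_c(k)\setminus W_k\big).
\tag{2}
$$

After discarding the first move, we have $X_c(k)\subseteq Y_c(k)$ for all $k$. Every vertex of the hull is a label, so $Y_c(k)\neq\emptyset$.

Call move $k$ a *$c$-advance* if $X_c(k+1)\not\subseteq X_c(k)$. By (F3), every advance is a lull. By Eq. 2, a move that is not a $c$-advance satisfies $Y_c(k+1)\subseteq Y_c(k)$.

### Proof of Lemma 3

**Step 1: Every color advances infinitely often.** Otherwise $X_c(k)$ and $Y_c(k)$ are eventually non-increasing, hence eventually equal to fixed sets $X\subseteq Y$ with $Y\ne\emptyset$. Each $i\in Y$ belongs to arbitrarily late sets $W_k$, so $i\in X$ by Eq. 2. Then $N_i\subseteq Y$ by (F3) or (F4). Strong connectivity gives $X=Y=A$, contradicting $K\ge2$.

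Call $k$ a *rest point* if $L_{k-1}$ is a lull. By Step 1 there are infinitely many. Fix a rest point $k_0$ so late that:

- every lull $\Pi_W$ that ever occurs has occurred before $k_0$;
- every agent that is borderline at some $k\ge k_0$ is borderline infinitely often.

Let $s_c\geq k_0$ be the index of the first $c$-advance from $k_0$ on.

**Step 2: Steady agents.** Let $\bar c$ be the first coordinate of $c$. Say that $j$ is *$c$-steady on $[k,l]$* if it belongs to $Y_c(k),\dots,Y_c(l)$ and, in every $(\varepsilon,r)$-shadow with $q\ge l$, we have $|p_j^t-\bar c|\le\varepsilon$ for all $t_k\le t\le t_l$. The following agents are $c$-steady on $[k,k+1]$:

(i) the members of $Y_c(k+1)\setminus X_c(k+1)$;

(ii) the members of any $Q\subseteq X_c(k)\cap X_c(k+1)$ such that $N_i\cap X_c(k+1)\subseteq Q$ for all $i\in Q$.

The agents in (i) lie in $Y_c(k)\setminus W_k$, so they stay silent. For a step, (ii) is immediate, since only the times $t_k$ and $t_{k+1}$ are involved. For a lull, (F4) shows that members of $Q$ listen only to $Q$ and to agents in (i). Their private and public opinions start within $\varepsilon$ of $\bar c$, and remain so by convexity.

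If move $k$ is not a $c$-advance, we may take $Q=X_c(k+1)$. Then all of $Y_c(k+1)$ is $c$-steady on $[k,k+1]$.

**Step 3: A region for each color.** Write $s=s_c$. In the subgraph induced by $X_c(s+1)$, call a strongly connected component *new* if it is not contained in $X_c(s)$. Choose a new component $Z_c$ from which no other new component is reachable in this subgraph.

Let $\partial Z_c$ be the set of agents outside $Z_c$ to whom some member of $Z_c$ listens. It is nonempty because $Z_c\subseteq W_s\ne A$. By (F4),

$$
Z_c\cup\partial Z_c\subseteq Y_c(s_c+1),\qquad d_i(z_{s_c+1})=0\quad(i\in Z_c).
\tag{3}
$$

Let $Q$ consist of the agents outside $Z_c$ that are reachable from $Z_c$ within $X_c(s+1)$. By the choice of $Z_c$, we have $Q\subseteq X_c(s)$. No member of $Q$ listens to $Z_c$, since $Z_c$ is a component. Hence $Q$ satisfies (ii).

Each member of $\partial Z_c$ lies in $Q$ or falls under (i), so it is $c$-steady on $[s,s+1]$. None of the moves $k_0,\dots,s-1$ is a $c$-advance. Backward induction with Step 2 now gives:

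$$
\text{every member of }\partial Z_c\text{ is $c$-steady on }[k_0,s_c+1].
\tag{4}
$$

**Step 4: At every rest point $k\in[k_0,s_c]$, some member of $Z_c$ is borderline.** Suppose not, and write $Z=Z_c$, $s=s_c$ and $W=W_{k-1}$. By (F2), $d_i(z_k)<\tau_i$ on $Z\cap W$ and $d_i(z_k)>\tau_i$ on $Z\setminus W$. Take a shadow with $q=s+1$ and with $2\varepsilon$ smaller than all these gaps.

By Eq. 4, the public opinions of $\partial Z$ stay within $\varepsilon$ of their values in $z_k$ throughout $[t_k,t_{s+1}]$. Suppose that, at some time $t\in[t_k,t_{s+1})$, the private and public opinions of $Z$ are also within $\varepsilon$ of their values in $z_k$. Then the next speakers in $Z$ are exactly $Z\cap W$. The entries of $Z$ are thus updated by their rows of $U_W$, which fixes $z_k$, and the bound persists. The bound holds at $t_k$, so the speakers in $Z$ are exactly $Z\cap W$ at every step up to $t_{s+1}$.

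Since $Z\subseteq W_s$, each member of $Z$ speaks in this period. Hence all of $Z$ speaks at every step, and $Z\subseteq W_l$ for $k-1\le l\le s$.

Let $k'\ge k$ be the last rest point not exceeding $s$. At $k'$, the labels satisfy $x=p=Pp$ on $Z$, and the public labels on $\partial Z$ equal $c$. The unique solution of this system is the constant $c$, so $Z\subseteq X_c(k')$. The moves $k',\dots,s-1$ are steps, so (F3) and Eq. 4 give $Z\subseteq X_c(s)$. This contradicts the fact that $Z$ is new.

**Step 5: Each region meets at most one of the sets $Y_c(k_0)$.** Let $Z$ be any of the regions. It induces a strongly connected subgraph. Consider the effect of a move on the colors among its public labels.

- After a lull whose set contains $Z$, at most one color is present, because all members of $Z$ have the same exits.
- A lull whose set $W$ does not contain $Z$ introduces no new color, because every member of $Z\cap W$ has an exit in $Z$.
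- A step introduces no new color, because it is not an advance.

The set of some lull contains $Z$. By the choice of $k_0$, that lull also occurred before $k_0$. The assertion follows.

**Step 6: Distinct borderline agents.** Suppose that $c\ne c'$ and $Z_c\cap Z_{c'}\neq\emptyset$. By Eq. 3, $s_c\ne s_{c'}$. Say $s_c<s_{c'}$, and write $c\prec c'$ in this situation.

At index $s_c+1$, the set $Z_c\cup\partial Z_c$ has public color $c$, whereas $\partial Z_{c'}$ has public color $c'$. These sets are therefore disjoint. From a common member of the two regions, every vertex of $Z_c\cup\partial Z_c$ is reached by a path inside $Z_c\cup\partial Z_c$. Such a path avoids $\partial Z_{c'}$, so it cannot leave $Z_{c'}$. Thus

$$Z_c\cup\partial Z_c\subseteq Z_{c'} .$$

Since $\emptyset\neq\partial Z_c\subseteq Y_c(k_0)$, the region $Z_{c'}$ meets $Y_c(k_0)$. By Step 5, each $c'$ has at most one $c\prec c'$.

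We now choose an agent $i_{c'}\in Z_{c'}$ for each color $c'$, using Step 4.

- If there is no $c\prec c'$, choose one that is borderline at $k_0$.
- If $c\prec c'$, choose one that is borderline at the rest point $s_c+1\le s_{c'}$. By Eq. 3, it lies outside $Z_c$.

Two chosen agents could coincide only if their regions intersect, say with $c\prec c'$. But then $i_c\in Z_c$ and $i_{c'}\notin Z_c$. So the $K$ agents are distinct. Each is borderline infinitely often by the choice of $k_0$. ∎

### Proof of Lemma 4

Let $T$ be a set of $K$ agents that are borderline infinitely often. Let $V\subset\mathbb R$ be the $\mathbb F$-vector space spanned by the entries of $z_0$ and the radii. All moves have entries in $\mathbb F$, so all entries of all $z_k$ lie in $V$.

By independence, there is an $\mathbb F$-linear map $\varphi:V\to\mathbb F^T$ that sends $\tau_i$ to the standard basis vector $e_i$ for each $i\in T$. Give each entry $u$ the label $(u,\varphi(u))\in\mathbb R\times\mathbb R^T$. This is a labeling, because $\varphi$ commutes with $\mathbb F$-linear combinations. Its hulls $\Delta_k$ are nested compact convex sets, so they converge to $\Delta=\bigcap_k\Delta_k$.

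If $i\in T$ is borderline at $k$, then $x_i-p_j=\pm\tau_i$ in $z_k$ for some $j\in N_i$. Hence $\Delta_k$ contains two points with difference $(\tau_i,e_i)$. This happens for infinitely many $k$, so by compactness $\Delta$ contains two such points as well. These $K$ differences are linearly independent over $\mathbb R$. Thus $\dim\Delta\ge K$.

We check the hypothesis of Lem. 2. Given $m$, choose $k$ with $\Delta_k$ within $1/(2m)$ of $\Delta$. Choose $q$ such that the moves $k,\dots,q-1$ split into $m$ consecutive groups, the sets in each group covering $A$. In an $(\varepsilon,r)$-shadow, the segment from $t_k$ to $t_q$ then consists of $m$ rounds.

Label its first state by appending to each opinion the vector $\varphi(u)$, where $u$ is the corresponding entry of $z_k$. Propagate these labels by the matrices of the segment. (We do not apply $\varphi$ to the opinions of the shadow, so no continuity of $\varphi$ is needed.)

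By Lem. 1, as $\varepsilon\to0$ and $r\to\infty$, the hulls at $t_k$ and $t_q$ tend to $\Delta_k$ and $\Delta_q$. So both can be made to lie within $1/m$ of $\Delta$. The intermediate hulls are nested between them and satisfy the same bound.

Lem. 2 gives a limit run with constant hull $\Delta$. This hull is a polytope of dimension at least $K$, so it has at least $K+1$ vertices. ∎

### Proof of Lemma 5

Suppose that $c\neq c'$ are colors. Let $\lambda_k\ge1$ be the distance between $Y_c(k)$ and $Y_{c'}(k)$ in the graph of mutual ties. Take a closest pair $i\in Y_c(k+1)$, $j\in Y_{c'}(k+1)$ and a shortest path of mutual ties between them. We claim that $\lambda_k\le\lambda_{k+1}$, with strict inequality if $i$ or $j$ belongs to $W_k$.

Suppose that $L_k$ is a step. Then $i\in Y_c(k)$ and $j\in Y_{c'}(k)$. If $i\in W_k$, then $i\in X_c(k+1)$ by Eq. 2, so the next vertex of the path lies in $Y_c(k)$ by (F3). The case $j\in W_k$ is symmetric.

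Suppose that $L_k$ is a lull. The path does not lie inside $W_k$, since otherwise $i$ and $j$ would have the same exits and hence the same color. Its first vertex outside $W_k$ is $i$ or an exit of $i$, so it lies in $Y_c(k)$. Likewise, its last vertex outside $W_k$ lies in $Y_{c'}(k)$. This proves the claim.

Since $\lambda_k<n$, the sequence is constant from some $k_1$ on. Choose $k_2$ such that $W_{k_1},\dots,W_{k_2-1}$ cover $A$, and take a closest pair at $k_2$. By the claim, neither member belongs to $W_{k_2-1}$, so it is also a closest pair at $k_2-1$. Continuing backward, its members belong to none of $W_{k_1},\dots,W_{k_2-1}$, a contradiction. ∎

### Proof of Theorem 1

Suppose that no $m_0$ gives the stated bound. Then for every $m$, some run completes $m^2$ rounds with span still greater than $\min_i\tau_i$. Split these into $m$ groups of $m$ rounds. In one group the span decreases by at most $1/m$, so its intervals $[\min z^t,\max z^t]$ are within $1/m$ of one another.

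Along a subsequence, these intervals converge to an interval $\Delta$ of length at least $\min_i\tau_i>0$. Lem. 2, with the opinions themselves as labels, gives a limit run with two colors.

If $G$ is mutually connected, this contradicts Lem. 5. If the radii are independent, Lems. 3 and 4 turn any limit run with $K\ge2$ colors into one with more colors. This contradicts $K\le2n$.

Once $R_t\le\min_i\tau_i$, all agents speak at every later time. Then $x=p$, and Eq. 1 is the DeGroot update on a strongly connected graph with positive self-influences. It therefore converges to consensus [7]. ∎

### Proof of Corollary 1

If $W=A$, the run completes infinitely many rounds and Th. 1 gives the first case.

Otherwise, choose $t$ after which only members of $W$ speak. For each $r$, every sufficiently long block starting at $t$ is a $(W,r)$-block. By Lem. 1, the state converges to $(x^*,p^*)=\Pi_Wz^t$.

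If all public opinions outside $W$ were equal, this limit would be a constant vector. Every isolation would then tend to zero, and all agents would eventually speak at every step, contradicting $W\ne A$. This gives the second case.

Finally, suppose that $x^*=v\mathbf 1$ in the second case. Then $P(p^*-v\mathbf 1)=0$ and $p^*$ is not constant, so $\det P=0$. ∎

### Proof of Theorem 2

Each closed component evolves as an SOM⁺ model on its own. Its opinions converge by Cor. 1, or trivially if it has one agent.

Let $o_i=\limsup_t x_i^t-\liminf_t x_i^t$, and define $o_i'$ in the same way from $p_i^t$. The public opinion of $i$ is either eventually constant or equal to its private opinion at times tending to infinity. Hence $o_i'\le o_i$. Eq. 1 gives $o_i\le a_io_i+\sum_{j\in N_i}I_{ji}o_j'$, so

$$o_i\le\sum_{j\in N_i}P_{ij}\,o_j\qquad\text{whenever }N_i\ne\emptyset .$$

If $o_i$ is maximal, then so is $o_j$ for every neighbor $j$ of $i$. Every agent has a path to a closed component, where $o_j=0$. The maximum is therefore zero.

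For the last assertion, independence of all the radii implies independence within each closed component. ∎

### Proof of Theorem 3

We give the twins of a cell equal initial opinions, so they always behave identically. The *input* of cell $k$ is the public opinion of the twins of cell $k-1$. Two of the three neighbors of each agent display this input, and $m_i=2$. Hence an agent's isolation is the distance from its private opinion to the input of its cell.

We first work with opinions in $[-4,4]$, with cell $k+2$ always the negative of cell $k$. We prescribe who speaks and solve the resulting linear system. We then choose a common radius $\tau$ for which the SOM⁺ rule produces exactly this schedule.

**The schedule.** Let $D$ be a large integer and $D_m=D+6m$. Stage $m\ge1$ has local times $0,\dots,D_m$, and stage $0$ has local times $4,\dots,D_0$. The last time of each stage is time $0$ of the next.

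In stage $m$, cells $m$ and $m+2$ are *active* and the other two are *waiting*. The active twins speak at all times of the stage. The active partners speak at local times $t\ge3$. Nobody speaks otherwise, except that $p=x$ at the initial time.

Put $b=1303/3240$, $\rho_0=4$ and $\eta_0=16b\,2^{6-D}$. The initial opinions of the twins and the partner are $(4-b,\,4-2b)$ in cell $0$, and $(-4,\,-4+\eta_0)$ in cell $1$. By convexity, all opinions remain in $[-4,4]$.

**The linear system.** In stage $m$, the public opinions of the twins and the partner in cell $m+1$ are constant before time $D_m$. Write them as $-\rho_m$ and $-\rho_m+\eta_m$. By symmetry, the input of cell $m$ is $\rho_m$ at these times.

Write the private opinions of the twins and the partner as $\rho_m-\alpha_t$ and $\rho_m-\beta_t$ in cell $m$, and as $\rho_m-\gamma_t$ and $\rho_m-\delta_t$ in cell $m+1$. Set $\ell_m=(2\rho_m-\eta_m)/8$. For $t<D_m$,

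$$
\begin{aligned}
\alpha_{t+1}&=\tfrac13\alpha_t+\tfrac1{12}\beta_t\quad(t\ge3),&
\alpha_{t+1}&=\tfrac13\alpha_t+\tfrac1{12}q_m\quad(t\le2),\\
\beta_{t+1}&=\tfrac16\beta_t+\tfrac23\alpha_t,&
\gamma_{t+1}&=\tfrac13\gamma_t+\tfrac7{12}\alpha_t+\tfrac23\ell_m,\\
\delta_{t+1}&=\tfrac16\delta_t+\tfrac16\alpha_t+\tfrac43\rho_m .
\end{aligned}
$$

Here $q_m=\rho_m+\rho_{m-1}-\eta_{m-1}$, for $m\ge1$, accounts for the old public opinion of the active partner.

For $t\ge4$ these equations give $\beta_t=2\alpha_t$ and $\alpha_t=2^{4-t}\alpha_4$. Reading off the last opinions published in stage $m$, we obtain

$$
\eta_{m+1}=\alpha_{D_m},\qquad \rho_{m+1}=\rho_m-\eta_{m+1},\qquad q_{m+1}=8\ell_m-\eta_{m+1}.
$$

The next stage starts with $\alpha_0$ and $\beta_0$ equal to the present $\gamma_{D_m}-\eta_{m+1}$ and $\delta_{D_m}-\eta_{m+1}$. At the first time of stage $m$, we have $\gamma=2\rho_m$ and $\delta=2\rho_m-\eta_m$.

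Since $|\alpha_4|\le8$, we have $|\eta_{m+1}|\le2^{7-D_m}$. So $\rho_m$ converges to a limit $\rho_\infty$, and we define

$$\tau=\rho_\infty/4 .$$

Below, $o(1)$ tends to zero as $D\to\infty$, uniformly in $m$. We have $\rho_m=4+o(1)$, $\ell_m=1+o(1)$, $q_m=8+o(1)$ and $\tau=1+o(1)$. The recurrences give $\gamma_{D_m}=1+o(1)$ and $\delta_{D_m}=32/5+o(1)$. Hence, up to $o(1)$, every stage $m\ge1$ begins as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\alpha_t$ | $1$ | $1$ | $1$ | $1$ | $b\approx0.402$ |
| $\beta_t$ | $32/5$ | $26/15$ | $43/45$ | $223/270$ | $2b$ |
| $\gamma_t$ | $8$ | $47/12$ | $23/9$ | $227/108$ | $158/81$ |

It follows that $\eta_m=(16b+o(1))\,2^{6-D_m}$ for all $m\ge0$. Therefore

$$
\tau-\ell_m=\frac18\Big(\eta_m-2\sum_{l>m}\eta_l\Big)=\Big(8-\frac{16}{63}+o(1)\Big)\eta_{m+1}.
\tag{5}
$$

**Verification of the schedule.** Fix $D$ large enough for the comparisons below. Recall that isolation at time $t$ decides who speaks at time $t+1$.

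*Waiting twins.* Their isolation is $|\gamma_t-\alpha_t|$. For $t\le3$ it is at least $119/108+o(1)>\tau$. For $t\ge4$, put $g_t=\gamma_t-\alpha_t-\ell_m$. Then

$$
g_{t+1}=\tfrac13g_t+\tfrac5{12}\alpha_t,\qquad\text{so}\qquad g_t=\tfrac52\alpha_t+3^{4-t}\big(g_4-\tfrac52\alpha_4\big).
$$

We have $g_4>1/2>\alpha_4>0$ in every stage, including stage $0$. By induction, $g_t\ge\alpha_t$ for all $t\ge4$. In particular, $g_t\ge8\eta_{m+1}$ for $4\le t\le D_m-3$.

At $t=D_m-2,\ D_m-1,\ D_m$, the ratio $g_t/\eta_{m+1}$ equals $10,\ 5,\ 5/2$, respectively, up to $o(1)$. By Eq. 5, the isolation exceeds $\tau$ for $t\le D_m-2$ and is less than $\tau$ for $t=D_m-1$ and $t=D_m$. So the waiting twins next speak exactly at time $D_m$.

*Waiting partners.* By induction, $\delta_t\ge\frac43\rho_m$. Also $0<\alpha_t\le1+o(1)$. Their isolation $\delta_t-\alpha_t$ thus exceeds $4$, and they stay silent through time $D_m$.

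*Active twins.* Their isolation is $\alpha_t$ for $t<D_m$. For $m\ge1$, the value $\alpha_0$ is their isolation at the end of the previous stage, so $\alpha_0<\tau$. For $t\le2$, the value $\alpha_{t+1}$ is a convex combination of $\alpha_t$ and $q_m/8<\ell_{m-1}<\tau$. For $t\ge4$ we have $\alpha_t<1/2$. So they speak throughout the stage.

*Active partners.* Their isolation is $\beta_t$ for $t<D_m$. By the table and the decay after time $4$, it exceeds $\tau$ exactly for $t=0,1$. So they speak from time $3$ on.

By induction on time, the prescribed evolution obeys the SOM⁺ rule with common radius $\tau$.

**Rescaling.** The map $u\mapsto\frac12+\frac{u}{10\tau}$ sends $[-4,4]$ into $[0,1]$ and turns the radius into $0.1$. It sends $\rho_\infty$ to $0.9$ and $-\rho_\infty$ to $0.1$. Before rescaling, at the end of stage $m$, all opinions of cell $m$ are within $2\eta_{m+1}$ of $\rho_m$, and those of cell $m+2$ are within $2\eta_{m+1}$ of $-\rho_m$. Every cell plays both roles infinitely often. ∎

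### Proof of Proposition 1

We show by induction that the following hold at all times:

- agents 1 and 2 speak and hold opinions $0$ and $1$;
- agent 5 is silent and $x_5\in[\frac14,\frac34]$;
- $x_3\in[0,0.2]$ and $x_4\in[0.8,1]$.

Agents 1 and 2 have no speaking neighbors, so they keep their opinions and speak again. Agent 5 gives weight $1/4$ to each of the opinions $0$ and $1$, so its opinion stays in $[\frac14,\frac34]$. Both of those opinions lie outside its radius. Fewer than half of its speaking neighbors are therefore close to it, and it stays silent.

If agent 4 speaks at time $t$, then $x_3^{t+1}=0.05x_3^t+0.15x_4^t\in[0.12,0.16]$. Otherwise $x_3^{t+1}=0.2x_3^t\le0.04$. The symmetric statements hold for $1-x_4$. This completes the induction.

Agents 3 and 4 are always at least $0.6$ apart. So agent 3 speaks at time $t+2$ iff $x_3^{t+1}\le\tau_3$, which happens iff agent 4 is silent at time $t$. The same holds with their roles exchanged. Both speak at times $0$ and $1$, so both alternate between two steps of speech and two steps of silence. Hence $x_3^t\ge0.12$ infinitely often and $x_3^t\le0.04$ infinitely often. ∎
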